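# Non-Euclidean Conditional Expectations with Prescribed Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Euclidean conditional expectations of a fixed random variable form a martingale. The corresponding restriction on intrinsic conditional expectations is shown to be much weaker. On a symmetric space of non-compact type, a Brownian motion on $[0,1]$ with a fixed starting point and any bounded predictable drift is exactly the intrinsic conditional expectation of one square-integrable random variable. A characterization is also obtained on products of Euclidean space, irreducible symmetric spaces of non-compact type, and uniformly negatively curved Cartan-Hadamard manifolds of bounded geometry. Up to randomized localization, a continuous process is an intrinsic conditional expectation if and only if its Euclidean component is a local martingale and each curved component is a semimartingale whose drift is square-integrable against its scalar quadratic variation. Consequences are given for filtering and for efficient portfolios.

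*Keywords:* Intrinsic Conditional Expectation, Barycenters, Symmetric Spaces, Measure-Valued Martingales, Stochastic Filtering, Portfolio Theory.

**Mathematics Subject Classification (2020):** 60D05, 60G44, 60G35, 53C35, 91G10.

## 1. Introduction

Revisions of an optimal least-squares forecast cannot be predicted. This principle underlies tests of forecast efficiency such as that of [12]. In [9], Kratsios and Hyndman study conditional expectations for the squared distance of a Cartan-Hadamard manifold, propose filtering equations for their dynamics, and use them to forecast efficient portfolios. Their work raises an inverse question: *which dynamics can the intrinsic conditional expectation of a fixed random variable have?*

The tower property is known to fail for these expectations. In [15], a counterexample is given on a tree. In [6], one is given for positive-definite matrices, and the conditional expectations of a fixed variable are shown to converge along a discrete filtration. In [4, 14, 15], martingales are accordingly related to set-valued or iterated barycenters. In [1], the barycenter of a measure transported by a stochastic flow is shown, under regularity assumptions, to be a semimartingale. To our knowledge, no earlier result prescribes the drift of a conditional barycenter or identifies the processes that occur.

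This paper gives two answers. Theorem 4.2 shows that, on a symmetric space of non-compact type, a single prior produces every Brownian motion whose starting point is given and whose drift obeys a given energy bound. Theorem 4.5 gives a necessary and sufficient condition for general continuous processes, up to randomized localization, on the larger class of manifolds in Definition 3.1. In that condition the drift need not even lie in the range of the covariance matrix, as it must in no-arbitrage theory [2].

Three known ideas enter the proof of Theorem 4.2. In [3], the Euclidean barycenter of a measure-valued martingale is steered through its volatility. Keeping a martingale bounded by moving it tangentially to a convex surface is the device of [16], and also appears in [10]; the rank condition it requires is analogous to that of [8]. Mass is sent to infinity by approaching a critical exponent, as in [13]. Only definitions are taken from [9].

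Section 2 fixes notation and Section 3 describes the geometry. Section 4 states the two theorems and a filtering corollary. Section 5 applies them to efficient portfolios, and Section 6 summarizes. The longer proofs are in the appendix.

## 2. Preliminaries and Notation

The stochastic base $(\Omega,\mathscr F,\mathscr G_\bullet,\mathbb P)$ satisfies the usual conditions, and time runs over $[0,1]$. It may be enlarged by independent random variables. Unless stated otherwise, processes are continuous, adapted, and start at a fixed point $o$ of a Cartan-Hadamard manifold $\mathscr M$.

Write $f_y=\frac12d^2(\cdot,y)$. If $\mathbb E\,d^2(o,X)<\infty$, the *intrinsic conditional expectation* $\mathbb E^g[X|\mathscr G_t]$ is the $\mathscr G_t$-measurable $Z_t$ minimizing $\mathbb E\,d^2(Z_t,X)$. Since $\nabla^2f_y\ge I$, it is characterized by
$$\int\nabla f_y(Z_t)\,\pi_t(dy)=0,\tag{2.1}$$
where $\pi_t$ is the conditional law of $X$. On a product manifold it is computed factor by factor.

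A process is a *Brownian motion with drift $a$* if its anti-development (see [7]) is $W_t+\int_0^ta_s\,ds$, with $W$ a $\mathscr G_\bullet$-Brownian motion and $a$ predictable. This includes the diffusions generated by $\frac12\Delta$ plus a bounded vector field.

Coordinate derivatives in the normal chart at $o$ are denoted by $\partial$. Constants $C$ may change from line to line. Standard facts on symmetric spaces and on Hilbert-valued stochastic calculus are found in [5] and [11].

## 3. The Geometry of Distant Scenarios

Differentiating (2.1) in time produces the covariation between $Z$ and the averaged Hessian $\int\nabla^2f_y\,\pi_t(dy)$. In Euclidean space this Hessian is the identity, so the covariation vanishes. In negative curvature, the Hessian contributed by a distant scenario $y$ is large and depends on the direction of $y$. News about such scenarios can therefore offset a drift.

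**Definition 3.1 (Admissible Manifolds).** A *curved factor* is either

- **(S)** an irreducible symmetric space of non-compact type, or
- **(P)** a Cartan-Hadamard manifold of dimension at least $2$, with sectional curvature at most $-\kappa^2<0$, whose curvature tensor and each of its covariant derivatives are bounded.

An *admissible manifold* is a product $\mathbb R^d\times\mathscr M_1\times\dots\times\mathscr M_r$, where $d\geq 0$ and the $\mathscr M_j$ are curved factors.

For a unit-speed ray $\gamma$ from $o$, let $b_\gamma=\lim_{R\to\infty}(d(\cdot,\gamma(R))-R)$ be its Busemann function. At every point, the gradients of these functions fill the unit sphere.

**Proposition 3.2 (Properties of Curved Factors).** On a curved factor:

1. $\|\nabla^kf_y(x)\|\le C_k(1+d(x,y))$ for every $k\ge1$.
2. $R^{-1}\nabla(f_{\gamma(R)}-f_o)\to\nabla b_\gamma$ locally uniformly, with all derivatives.
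3. If $e,w,c\in T_x\mathscr M$, $e\ne0$, and $\nabla^2b_\gamma(e,w)=db_\gamma(c)$ for every $\gamma$, then $w=c=0$.

*Proof.* See Appendix A.1. ∎

## 4. Intrinsic Forecasts and Their Dynamics

**Definition 4.1 (Forecast).** A process $Z$ is a *forecast* if there is an $X$ with $\mathbb E\,d^2(o,X)<\infty$ such that $Z_t=\mathbb E^g[X|\mathscr G_t]$ a.s. for every $t$.

The first theorem requires neither stopping nor a change of filtration.

**Theorem 4.2 (Prescribed Drift).** Let $\mathscr M$ be a symmetric space of non-compact type and let $L<\infty$. There is a positive probability density $\pi_0$ with an exponential moment, depending only on $(\mathscr M,o,L)$, with the following property. For every Brownian motion $Z$ started at $o$ with drift satisfying $\int_0^1|a_t|^2dt\le L$ a.s., there is an $X$ with density $\pi_0$ such that
$$Z_t=\mathbb E^g[X|\mathscr G_t],\qquad 0\le t\le1.$$
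The conditional densities of $X$ satisfy
$$d\pi_t(y)=\pi_t(y)\,h_t(y)\cdot dW_t,\qquad |h_t(y)|\le C(1+|a_t|),\qquad\int h_t\pi_t\,dy=0.\tag{4.1}$$

*Proof.* See Appendix A.2. ∎

**Example 4.3 (A Stationary Forecast).** On such a space, consider the diffusion generated by $\frac12\Delta-\nabla V$, where $V=c\sqrt{1+d^2(o,\cdot)}$. For large $c$ it has a reversible probability density proportional to $e^{-2V}$, with finite second moment. Start $Z$ from this density, and move $Z_0$ to $o$ by a $\mathscr G_0$-measurable isometry. Applying Theorem 4.2 and undoing the isometry shows that $Z$ is a forecast.

Successive optimal forecasts of one random variable can thus form a stationary, mean-reverting, time-reversible diffusion on $[0,1]$. In Euclidean space, a stationary square-integrable martingale is constant.

**Definition 4.4 (Local Forecasts and Finite Energy).** An *extension* is an enlarged stochastic base in whose filtration all $\mathscr G_\bullet$-martingales remain martingales. A process $Z$ is a *local forecast* if, for every $\varepsilon>0$, some extension carries a stopping time $\tau$ such that $\mathbb P(\tau<1)<\varepsilon$ and $Z_{\cdot\wedge\tau}$ is a forecast on that extension.

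Write a semimartingale in the normal chart as $N+A$, with $N$ a local martingale and $A$ of finite variation. Put $Q=\operatorname{tr}\langle N\rangle$. The process has *finite energy* if
$$dA=a\,dQ\quad\text{with}\quad\int_0^1|a_t|^2dQ_t<\infty\quad\text{a.s.}$$
By Itô's formula, this condition does not depend on the chart.

**Theorem 4.5 (Characterization of Local Forecasts).** For a continuous adapted process $Z=(Z^0,Z^1,\dots,Z^r)$ started at $o$ on an admissible manifold, the following are equivalent.

1. $Z$ is a local forecast.
2. The Euclidean component $Z^0$ is a local martingale, and each of $Z^1,\dots,Z^r$ is a semimartingale of finite energy.

When these hold, the random variables being forecast can be chosen to take finitely many values.

*Proof.* See Appendix A.3. ∎

**Remark 4.6.** Localization cannot be omitted here. A local martingale along a geodesic can travel from $o$ to a deterministic point $b\ne o$. It has finite energy, but (2.1) shows that a forecast with $Z_1=b$ a.s. has $Z_0=b$.

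### 4.1 Filtering Equations

The forecasts of Theorem 4.2 are exact filters for a constant signal, observed through a sensor that depends on past observations.

**Corollary 4.7 (Filters with Prescribed Output).** In Theorem 4.2, suppose that $\mathscr G_\bullet$ is generated by $Z$, equivalently by its anti-development $Y$. Put $c_t(y)=a_t+h_t(y)$. Then
$$dY_t=c_t(X)\,dt+dB_t,$$
where $B$ is a Brownian motion independent of $X$. The intrinsic conditional expectation of $X$ given $(Y_s)_{s\le t}$ is $Z_t$.

*Proof.* Given $X=y$, the conditional probability on $\mathscr G_1$ has density $\pi_1(y)/\pi_0(y)$. By (4.1), this is the stochastic exponential of $\int h(y)\cdot dW$. By Girsanov's theorem, $B=W-\int h(X)dt$ is a Brownian motion conditionally on $X$. ∎

## 5. Forecasts of Efficient Portfolios

The Markowitz space of [9] is $\mathbb R\times\mathbb R^D\times\mathscr P_D^+$. Its points $(\gamma,\mu,\Sigma)$ consist of a risk parameter, expected returns and a covariance matrix, and $\mathscr P_D^+$ carries the affine-invariant metric. Let $D\ge2$. The map
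$$\Sigma\mapsto\big(D^{-1/2}\log\det\Sigma,\ (\det\Sigma)^{-1/D}\Sigma\big)$$
is an isometry onto $\mathbb R\times SL_D(\mathbb R)/SO(D)$, whose second factor is of type (S). Theorem 4.5 therefore gives the following.

**Corollary 5.1.** A continuous process $(\gamma_t,\mu_t,\Sigma_t)$ is a local forecast if and only if $\gamma$, $\mu$ and $\log\det\Sigma$ are local martingales and $(\det\Sigma)^{-1/D}\Sigma$ is a semimartingale of finite energy.

Let $w(\Sigma)=\Sigma^{-1}\bar1/(\bar1^{\top}\Sigma^{-1}\bar1)$ be the minimum-variance portfolio, where $\bar1$ is the vector of ones.

**Corollary 5.2 (Predictable Rebalancing).** Every deterministic $C^1$ path $w_t$ with $\bar1^{\top}w_t=1$ equals $w(\Sigma_t)$ for some local forecast $\Sigma$ on a Brownian base. In contrast, if $\Sigma$ is entrywise a continuous local martingale and $w(\Sigma_t)$ has finite variation, then $w(\Sigma_t)$ is constant.

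*Proof.* Let $\Pi$ be the orthogonal projection onto $\bar1^\perp$, let $B$ be a real Brownian motion, and set
$$\Sigma_t^{-1}=e^{(D-1)B_t}w_tw_t^{\top}+e^{-B_t}\Pi .$$
Then $w(\Sigma_t)=w_t$ and $\det\Sigma_t=D$. This Itô process has continuous coefficients and nowhere-vanishing volatility, so it has finite energy.

For the second claim, put $w_t=w(\Sigma_t)$. The finite-variation part of $\Pi\Sigma_tw_t=0$ gives $\Pi\Sigma_t\,dw_t=0$. Since $dw_t\in\bar1^\perp$ and $\Sigma_t$ is positive-definite, $dw_t=0$. ∎

## 6. Summary

On admissible manifolds, the local martingale property is required of a continuous local forecast only on the Euclidean factor. On each curved factor it is replaced by finite energy. On symmetric spaces of non-compact type, Brownian motions with bounded drift are forecasts exactly. Predictable revisions are therefore not, by themselves, evidence that an intrinsic forecast is suboptimal.

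The prior in Theorem 4.2 spreads very rapidly as $L$ grows, and no optimal rate is claimed. Processes with jumps are not treated, and exact forecasts are not characterized.

## Appendix A. Proofs

For a factor of type (S), write $\mathscr M=G/K$ with $G$ the connected isometry group. Let $\mathfrak g=\mathfrak k\oplus\mathfrak p$ be the Cartan decomposition, with involution $\sigma$. The connected group $K$ acts irreducibly on $\mathfrak p=T_o\mathscr M$. For $y=\exp(v)o$ with $v\in\mathfrak p$, put $\hat y=e^{2\operatorname{ad}_v}$. The map $y\mapsto\hat y$ is a totally geodesic homothetic embedding into the positive-definite operators on $\mathfrak g$, and
$$\nabla^2f_y(o)=(\operatorname{ad}_v\coth\operatorname{ad}_v)|_{\mathfrak p}.\tag{A.1}$$

### A.1 Proof of Proposition 3.2

*Part 1, type (S).* By homogeneity and the embedding, it suffices to differentiate $\frac12\operatorname{tr}\log^2(X^{-1}Y)$ at $X=I$. For $\lambda>0$,
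$$\tfrac12\log^2\lambda+\tfrac{\pi^2}{6}=\int_0^1\log\big[(1+s\lambda)(1+s/\lambda)\big]\frac{ds}s,$$
as is seen by differentiating in $\lambda$. Up to a constant, our function is therefore
$$\int_0^1\big[\log\det(I+sXY^{-1})+\log\det(I+sX^{-1}Y)\big]\frac{ds}s .$$
For $X=I+E$, the first term is a constant plus $\log\det(I+ET_s)$, where $T_s=sY^{-1}(I+sY^{-1})^{-1}$. Its derivatives of order $k\ge1$ at $E=0$ are at most $C_k\|T_s\|\le C_k\min(1,s\|Y^{-1}\|)$. Integration gives $C_k(1+\log^+\|Y^{-1}\|)$. The second term is treated in the same way after inverting $X$ and $Y$.

*Part 1, type (P).* Let $r=d(\cdot,y)$. Bounded geometry gives the estimate on $\{r\le1\}$, and bounds the derivatives of $r$ on $\{r=1\}$. On $\{r\ge1\}$, the tensor $U=\nabla^2r$ is bounded, annihilates $\partial_r$, and is at least $\kappa$ on $\partial_r^\perp$.

Let $k\ge3$ and $T=\nabla^kr$, and suppose that the derivatives of orders $1,\dots,k-1$ are bounded there. Differentiating $|\nabla r|^2=1$ exactly $k$ times and commuting derivatives gives
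$$\nabla_{\partial_r}T+\sum_{i=1}^kT(\cdot,\dots,\underset{i}{U\cdot},\dots,\cdot)=O(1).$$
Since $T(\partial_r,\dots,\partial_r)=0$, it follows that $\frac12\partial_r|T|^2\le-\kappa|T|^2+C|T|$. Hence $T$ is bounded, and the estimate for $r^2/2$ follows by induction.

*Part 2.* The gradients converge pointwise, and Part 1 bounds all their derivatives locally. Apply the Arzelà-Ascoli theorem.

*Part 3.* Let $U_v$ be the Hessian at $x$ of the Busemann function with gradient $v$. Then $U_v\ge0$, $U_vv=0$, and by hypothesis $U_ve\cdot w=c\cdot v$ for all unit $v$. It suffices to rule out $w\ne0$.

If $w$ is parallel to $e$, then $c\cdot v$ has constant sign. Hence $c=0$ and $U_ve=0$ for all $v$.

If $e$ and $w$ are independent, taking $v$ along $e$ and along $w$ gives $c\perp e,w$. For $v$ along $e+w$ we have $U_ve=-U_vw$, so $U_vw\cdot w=0$ and $U_vw=0$.

Both cases are impossible in type (P), where $U_v\ge\kappa$ on $v^\perp$.

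In type (S), take $x=o$. By (A.1), $U_v=(\operatorname{ad}_v^2)^{1/2}$. This is even in $v$, so $c=0$. In both cases above $[e,w]=0$, so $e$ and $w$ lie in a maximal abelian subspace $\mathfrak a\subset\mathfrak p$. Let $\alpha$ be a root with dual vector $H_\alpha$, and take $v=E-\sigma E$ with $E\in\mathfrak g_\alpha$. For $h\in\mathfrak a$,
$$\operatorname{ad}_v^2h=-2\alpha(h)[E,\sigma E]=c_\alpha\,\alpha(h)H_\alpha,\qquad c_\alpha>0 .$$
Thus $U_v|_{\mathfrak a}$ is a positive multiple of $H_\alpha\otimes\alpha$, and so $\alpha(e)\alpha(w)=0$.

The span of the roots with $\alpha(e)\ne0$ is non-zero and Weyl-invariant. Indeed, reflection in such a root preserves the span, while reflection in any other root fixes $e$. By irreducibility the span is $\mathfrak a^*$. All these roots vanish on $w$, so $w=0$. ∎

### A.2 Proof of Theorem 4.2

It suffices to treat an irreducible space, of dimension $n$. For a product, multiply the conditional densities of the factors, which are driven by orthogonal Brownian motions. In this subsection $g$ denotes an element of $G$, and constants $C$ depend only on $\mathscr M$.

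Let $e_1,\dots,e_n$ be an orthonormal basis of $\mathfrak p$, let $E_i$ be the corresponding left-invariant fields, and put $\mathcal L=\frac12\sum E_i^2$. The horizontal lift of $Z$ solves
$$dg_t=\sum_i E_i(g_t)\circ(dW^i+a^idt),\qquad g_0=\mathrm{id},\qquad Z_t=g_to.$$
When $g^{-1}y=\exp(v)o$, put $u(g,y)=-v$ and let $H(g,y)$ be the operator (A.1). These are the gradient and Hessian of $f_y$ in the frame $g$. Hence $E_iu=He_i$, and Proposition 3.2 gives $\|H\|+|\mathcal Lu|\le C(1+|v|)$.

**Step 1: A function space.** Let $\mathcal S$ be the compact convex set of positive-semidefinite operators on $\mathfrak g$ with trace one. Functions on $\mathcal S$ are regarded as functions of $y$ through $[y]=\hat y/\operatorname{tr}\hat y$. The action of $G$ extends to $\mathcal S$ by the projective diffeomorphisms
$$S\mapsto\operatorname{Ad}_gS\operatorname{Ad}_g^\top/\operatorname{tr}(\operatorname{Ad}_gS\operatorname{Ad}_g^\top).$$

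Let $\mathcal H$ be the Sobolev space on the interior of $\mathcal S$ of a fixed integer order exceeding $\frac12\dim\mathcal S$. It is an algebra, and it embeds compactly in $C(\mathcal S)$. Put $\|s\|_g=\|s\circ g\|_{\mathcal H}$. A change of variables shows that $g\mapsto\|\cdot\|_g^2$ is a smooth family of bounded quadratic forms. Since $\|s\|_{gg'}=\|s\circ g\|_{g'}$, its first two left-invariant derivatives are bounded by $C\|\cdot\|_g^2$.

**Step 2: Reference kernels.** Consider the invariant kernel $(\operatorname{tr}\hat x^{-1}\hat y)^{-\nu}$. At $x=o$ it is comparable to $e^{-2\nu\|\operatorname{ad}_v\|}$. The polar volume density is $\prod_{\alpha>0}\sinh^{m_\alpha}\alpha(v)$. Let $\nu_*$ be the maximum of $\sum_{\alpha>0} m_\alpha\alpha(v)/(2\|\operatorname{ad}_v\|)$ over non-zero $v$ in the closed Weyl chamber.

For $\nu>\nu_*$ the kernel is integrable and has an exponential moment. At $\nu_*$ its integral diverges, since the polar integrand is bounded below on a tube parallel to a maximizing ray. Its normalizing constant $c_\nu$ therefore tends to $0$ as $\nu\downarrow\nu_*$, and
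$$R=c_\nu\int d(o,y)(\operatorname{tr}\hat y)^{-\nu}dy\longrightarrow\infty .$$

For $\nu\in(\nu_*,\nu_*+1]$ and an auxiliary Brownian motion $B$ on $\mathscr M$ started at $o$, define
$$k_t(g,y)=c_\nu\,\mathbb E\Big[\big(\operatorname{tr}\hat B_{2-t}^{-1}\,\widehat{g^{-1}y}\big)^{-\nu}\Big].$$
This is a probability density in $y$, invariant under the geodesic symmetry at $go$. It satisfies $(\partial_t+\mathcal L)k=0$ and $\int|v|\,k\,dy=R+O(1)$.

The norms of $\hat B_{2-t}^{\pm1}$ have all moments. Hence $S\mapsto\mathbb E[(\operatorname{tr}\hat B_{2-t}^{-1}S)^{-\nu}]$ is bounded below and has bounded derivatives of each order on $\mathcal S$, uniformly in $t$ and $\nu$. It follows that $\ell_i=E_i\log k$ belongs to $\mathcal H$, with $\|\ell_i\|_g\le C$, and that $E_j\ell_i$ is bounded. Along $g_t$,
$$dk=k\,\ell\cdot(dW+a\,dt).$$
These bounds and the exponential moment justify differentiation under the integral sign and the stochastic Fubini theorem below.

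Write $\langle F\rangle=R^{-1}\int Fk\,dy$. Symmetry gives $\langle u\rangle=0$. Applying $E_i$ and $\partial_t+\mathcal L$ to this identity gives
$$\langle u\rangle=0,\qquad\langle u\ell_i+He_i\rangle=0,\qquad\langle H\ell+\mathcal Lu\rangle=0.\tag{A.2}$$
The exponent $\nu$ is chosen at the end. The kernel and its logarithmic derivative for the fixed exponent $\nu_*+1$ are denoted by $\bar k$ and $\bar\ell$.

**Step 3: A surjectivity lemma.** Give $\mathcal E=\mathcal H\oplus\mathbb R$ the Hilbert norm induced by $\|\cdot\|_g$, and put $\iota(\beta,\vartheta)=\beta+\vartheta\in\mathcal H$. For a unit vector $\mathbf n\in\mathcal E$, define $T:\mathcal E^n\to\mathfrak p^n\times\mathfrak p\times\mathbb R^n$ by
$$T\gamma=\Big(\big(\langle u\,\iota\gamma_i\rangle\big)_i,\ \sum_i\langle He_i\,\iota\gamma_i\rangle,\ \big((\mathbf n,\gamma_i)\big)_i\Big).$$

**Lemma A.1.** There are $c_*>0$ and $R_*\geq 1$, depending only on $\mathscr M$, such that $T$ has a right inverse of norm at most $1/c_*$ whenever $R\ge R_*$ and $|\langle u\,\iota\mathbf n\rangle|\le c_*$.

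*Proof.* By invariance, take $g=\mathrm{id}$. If the lemma fails, there is a sequence of parameters $(\nu,t,\mathbf n)$ and unit vectors $\omega=((c_i),w,(\tau_i))$ along which
$$R\to\infty,\qquad\langle u\,\iota\mathbf n\rangle\to0,\qquad T^*\omega\to0.$$
The functionals $\phi\mapsto\langle(c\cdot u)\phi\rangle$ and $\phi\mapsto\langle(e\cdot He')\phi\rangle$ are uniformly bounded on $C(\mathcal S)$. By the compact embedding, we may assume that they converge in the norm of $\mathcal H^*$ to $\mathsf u(c)$ and $\mathsf h(e,e')$. We may also assume that $\omega$ converges, and we keep its notation for the limit.

Both $\mathsf u$ and $\mathsf h$ are $K$-equivariant, and $\mathsf h$ is symmetric. The geodesic symmetry acts on $\mathcal S$ by $S\mapsto\sigma S\sigma$. Under it, $\mathsf u(c)$ is odd and $\mathsf h(e,e')$ is even.

Define test functions by $z(S)\cdot c=\operatorname{tr}(S\operatorname{ad}_c)$. At $S=[y]$ we have $z\cdot[\xi,v]=\operatorname{tr}(S[\operatorname{ad}_\xi,\operatorname{ad}_v])=0$ for $\xi\in\mathfrak k$. Thus $[v,z]=0$ and $Hz=z$. Moreover $z\cdot v\ge\|\operatorname{ad}_v\|-C$ and $\operatorname{tr}H\ge\|\operatorname{ad}_v\|$, where $\|\operatorname{ad}_v\|$ is comparable to $|v|$. In particular $|z|$ is bounded below for large $|v|$. Since $\langle|v|\rangle\to1$ and $\langle1\rangle\to0$,
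$$\sum_i\mathsf u(e_i)[z_i]<0,\qquad\sum_i\mathsf h(e_i,e_i)[1]>0,$$
$$\sum_{i,j}\mathsf h(e_i,e_j)\Big[z_iz_j-\tfrac{\delta_{ij}}n|z|^2\Big]=\lim\Big\langle|z|^2\Big(1-\tfrac{\operatorname{tr}H}n\Big)\Big\rangle<0.\tag{A.3}$$
By irreducibility, $\mathsf u$ is injective and $\mathsf h(e,e')[1]=c_0\,e\cdot e'$ with $c_0>0$.

We claim that $\mathsf h(x,\cdot)$ has rank at least two for every unit $x\in\mathfrak p$. Otherwise, evaluation at $1$ shows that $\mathsf h(x,e)=(x\cdot e)\,\mathsf h(x,x)$ for all $e$. The same then holds on the orbit $Kx$. By symmetry, $\mathsf h(x',x')$ takes equal values at non-orthogonal points of this orbit. The orbit is connected and spans $\mathfrak p$, so $\mathsf h(e,e')=(e\cdot e')\,\mathsf h(x,x)$ for all $e,e'$. This contradicts (A.3).

Now $T^*\omega\to0$ implies that $\tau_i\mathbf n$ converges in norm to some $\mathbf v_i$, with
$$\big(\mathsf u(c_i)+\mathsf h(w,e_i)\big)\circ\iota=-(\mathbf v_i,\cdot).$$
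The $\mathbf v_i$ are collinear, and $\mathsf u(c)[\iota\mathbf v_i]=0$ for every $c$. The functionals $\mathsf u(c_i)+\mathsf h(w,e_i)$ are therefore collinear, and so are their even parts. The claim gives $w=0$. Evaluating the last display at $\mathbf v_i$ gives $\mathbf v_i=0$, and hence $\tau_i=0$ and $c_i=0$. This contradicts $|\omega|=1$. ∎

**Step 4: A family of martingale densities.** For a constant $\eta>0$ and state variables $s,\psi\in\mathcal H$ and $\lambda\in\mathbb R$, set
$$p=\eta e^\lambda(1+s)k,\qquad\mu=\int p\,dy,\qquad\varpi=\frac{e^\psi\bar k}{\int e^\psi\bar k\,dy},\qquad\pi=p+(1-\mu)\varpi .$$
Given controls $\gamma_i=(\beta_i,\vartheta_i)\in\mathcal E$, define
$$\theta=\vartheta-a,\qquad\zeta=\beta+(1+s)(\theta+\ell),\qquad j=-\frac{\eta e^\lambda}{1-\mu}\int\zeta k\,dy,\qquad\bar m=\int\bar\ell\varpi\,dy .$$
Let the state evolve by
$$\begin{aligned}
d\lambda&=\theta\cdot dW-\tfrac12|\theta|^2dt,\\
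ds&=\beta\cdot dW-\big[\beta\cdot(\theta+\ell)+(1+s)\,\ell\cdot\vartheta\big]dt,\\
d\psi&=\bar\ell\cdot(\bar m-a-j)\,dt .
\end{aligned}\tag{A.4}$$
Itô's formula gives
$$dp=\eta e^\lambda k\,\zeta\cdot dW,\qquad d(1-\mu)=(1-\mu)\,j\cdot dW,\qquad d\varpi=\varpi(\bar\ell-\bar m)\cdot(dW-j\,dt).$$
Therefore
$$d\pi=\dot\pi\cdot dW,\qquad\dot\pi=\eta e^\lambda k\,\zeta+(1-\mu)\varpi\,(\bar\ell-\bar m+j).\tag{A.5}$$

**Step 5: The constraints.** By (2.1), we need $\Gamma=\int u\pi\,dy$ to vanish. Its differential is
$$d\Gamma=\sum_i\Big(\int(u\dot\pi_i+He_i\,\pi)\,dy\Big)dW^i+\Big(\int\big(H\dot\pi+(Ha+\mathcal Lu)\pi\big)dy\Big)dt .$$
Divide by $\eta e^\lambda R$ and use (A.2). Then $d\Gamma=0$ is ensured by
$$\begin{aligned}
\langle u\,\iota\gamma_i\rangle+\big\langle s\,[u(\theta_i+\ell_i)+He_i]\big\rangle+r_i&=0,\qquad 1\le i\le n,\\
\textstyle\sum_i\langle He_i\,\iota\gamma_i\rangle+\big\langle s\,[H\vartheta+H\ell+\mathcal Lu]\big\rangle+r_0&=0 .
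\end{aligned}\tag{A.6}$$
Here $r_0,\dots,r_n$ are the contributions of $(1-\mu)\varpi$. They are affine in $(\gamma,a)$. When $\|s\|_\infty\le\frac12$ and $\eta e^\lambda\le\frac13$, their coefficients are at most $Ce^{2\|\psi\|_\infty}/(\eta e^\lambda R)$.

To bound $s$ and $\lambda$ deterministically, we confine them to the ellipsoid
$$\mathcal N=\frac{\|s\|_g^2}{\epsilon^2}+\frac{\lambda^2}{\Lambda^2}=1,$$
whose semi-axes $\epsilon,\Lambda$ are two further state variables, of finite variation. Put $\mathbf m=(s/\epsilon^2,\lambda/\Lambda^2)$ and $\mathbf n=\mathbf m/\|\mathbf m\|$, and let $n_\lambda$ be the real component of $\mathbf n$. The martingale part of $\mathcal N$ vanishes if
$$(\mathbf n,\gamma_i)=n_\lambda a_i-\frac{E_i\|s\|_g^2}{2\epsilon^2\|\mathbf m\|},\qquad1\le i\le n.\tag{A.7}$$
The last term has absolute value at most $C\|s\|_g$.

Take $R\ge R_*$ and a small $\epsilon_*<1$, and work in the open region
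$$0<\epsilon<\epsilon_*,\quad\Lambda>1,\quad\tfrac12<\mathcal N<2,\quad\eta e^\lambda<\tfrac13,\quad\max\{e^{2\|\psi\|_\infty},|\Gamma|\}<\frac{\eta e^\lambda R\,\epsilon^3}{\Lambda}.\tag{A.8}$$
There $\|s\|_\infty\le C\epsilon\le\frac12$ and $\mu\le\frac12$, so $\pi$ is a positive probability density. Also $\|\mathbf m\|\ge1/(2\Lambda)$, and
$$\langle us\rangle=\frac{\Gamma-(1-\mu)\int u\varpi\,dy}{\eta e^\lambda R}=O(\epsilon^3/\Lambda).$$
Hence $\langle u\,\iota\mathbf n\rangle=\langle us\rangle/(\epsilon^2\|\mathbf m\|)=O(\epsilon)$.

The system (A.6)–(A.7) has the form $(T+O(\epsilon))\gamma=b$, with $|b|\le C(\epsilon+|n_\lambda|)(1+|a|)$. By Lemma A.1, we can fix $\epsilon_*$, depending only on $\mathscr M$, so that this operator is uniformly surjective. Choose $\gamma$ to be the solution of least norm. It is smooth in the state, affine in $a$, and satisfies
$$\|\gamma\|\le C(\epsilon+|n_\lambda|)(1+|a|).\tag{A.9}$$

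**Step 6: Motion of the ellipsoid.** Let $\mathcal D$ be the drift of $\mathcal N$ with $\epsilon$ and $\Lambda$ held fixed. By (A.4) and Step 1,
$$|\mathcal D|\le\frac C{\epsilon^2}\Big[\|\gamma\|^2+\epsilon\|\gamma\|(1+|\theta|)+\epsilon^2(1+|a|)\Big]+\frac{|1-\lambda|}{\Lambda^2}|\theta|^2\le C\Big(1+|a|^2+\frac{\|\gamma\|^2}{\epsilon^2}\Big).$$
By (A.9), this is always at most $C\epsilon^{-2}(1+|a|^2)$. Put $x=\|s\|_g^2/\epsilon^2$. When $x\ge\frac18$, we have $\|\mathbf m\|\ge1/(\sqrt8\,\epsilon)$ and $|n_\lambda|\le4\epsilon$, so the bound improves to $C(1+|a|^2)$.

Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $0$ on $[0,\frac18]$ and to $1$ on $[\frac14,\infty)$. Complete the system (A.4) by
$$d\log\epsilon=\frac{\chi(x)\,\mathcal D}{2x}\,dt,\qquad d\log\Lambda=\frac{(1-\chi(x))\,\mathcal D}{2\lambda^2/\Lambda^2}\,dt .$$
The second denominator is at least $\frac12$ wherever $\chi(x)<1$. These equations give $d\mathcal N=0$. Moreover,
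$$\Big|\frac{d\log\epsilon}{dt}\Big|+\epsilon^2\Big|\frac{d\log\Lambda}{dt}\Big|+\Big\|\frac{d\psi}{dt}\Big\|_\infty\le C_1(1+|a|^2),\tag{A.10}$$
where $C_1$ depends only on $\mathscr M$.

**Step 7: Choice of constants.** Put $A=C_1(1+L)$, and define in turn
$$\epsilon_0=\tfrac12\epsilon_*e^{-A},\quad\epsilon_-=\epsilon_0e^{-A},\quad\Lambda_0=2e^{A/\epsilon_-^2},\quad\Lambda_+=\Lambda_0e^{A/\epsilon_-^2},\quad\eta=\tfrac14e^{-\Lambda_+}.$$
Then choose $\nu$ so that $R\ge R_*$ and $\eta e^{-\Lambda_+}R\,\epsilon_-^3/\Lambda_+\ge2e^{2A}$. Start from $s=\psi=0$, $\epsilon=\epsilon_0$ and $\lambda=\Lambda=\Lambda_0$. Initially $\mathcal N=1$ and $\Gamma=0$.

The coefficients of the system are polynomials in $a_t$, of degree at most one in the $dW$ terms and at most two in the $dt$ terms. The coefficients of these polynomials are bounded and Lipschitz in the state on sets where $g$ and the state are bounded and (A.8) holds with a fixed margin. A unique solution therefore exists until it leaves all such sets.

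Until that time $\mathcal N=1$ and $\Gamma=0$, and (A.10) gives
$$\epsilon_-\le\epsilon\le\tfrac12\epsilon_*,\qquad2\le\Lambda\le\Lambda_+,\qquad|\lambda|\le\Lambda_+,\qquad\|\psi\|_\infty\le A .$$
So (A.8) holds with a fixed margin. Each path of $g$ stays in a compact set, so $s$ and $\psi$ also stay bounded in $\mathcal H$. The solution therefore exists on $[0,1]$.

By (A.5) and (A.9), $h=\dot\pi/\pi$ satisfies (4.1). Novikov's criterion makes each $\pi_t(y)$ a martingale. Draw $X$ with conditional density $\pi_1$ given $\mathscr G_1$. Its conditional density given $\mathscr G_t$ is then $\pi_t$, and $\Gamma_t=0$ is (2.1). Finally, $\pi_0$ is a mixture of $k_0$ and $\bar k_0$ that depends only on $(\mathscr M,o,L)$ and has an exponential moment. ∎

### A.3 Proof of Theorem 4.5

**Necessity.** First let $Z$ be a forecast of $X$ on a curved factor of dimension $n$. By stopping, assume that $Z$ stays in a compact subset of an open ball $\mathbb B$ about $o$. Let $\mathbb H$ be the Sobolev space of $\mathbb R^n$-valued functions on $\mathbb B$ of an integer order exceeding $2+n/2$. It embeds in $C^2(\overline{\mathbb B})$.

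By Proposition 3.2, $V_t=\mathbb E[\partial f_X|\mathscr G_t]$ is a square-integrable $\mathbb H$-valued martingale. Take it càdlàg and stop it together with $Z$. By (2.1) and the continuity of $Z$,
$$V_t(Z_t)=V_{t-}(Z_t)=0\quad\text{for all }t.$$
Strong convexity gives $|x-Z_t|\le C|V_t(x)|$ on $\mathbb B$, and shows that $J_t=\partial V_t(Z_t)$ has a uniformly bounded inverse.

Consider increments over $[s,t]$. From $0=V_s(Z_t)+\Delta V(Z_t)$ we obtain $|\Delta Z|\le C\|\Delta V\|$. Taylor's formula then gives
$$\big|\Delta Z+J_s^{-1}\Delta V(Z_s)\big|\le C^*\|\Delta V\|\,|\Delta Z|,\qquad C^*=C\big(1+\sup_t\|V_t\|\big).\tag{A.11}$$
Sum over partitions with mesh tending to zero. The sums of $-J_s^{-1}\Delta V(Z_s)$ converge in probability to the martingale
$$N=-\int J_{t-}^{-1}\,(dV_t)(Z_t),$$
and the sums of $\|\Delta V\|^2$ converge to the scalar quadratic variation $[V]$. The martingale $N$ is continuous, since $(V_t-V_{t-})(Z_t)=0$.

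By (A.11), the increments of $A=Z-N$ are dominated by those of $CC^*[V]$. Hence $Z$ is a semimartingale. Applying the Cauchy-Schwarz inequality to the sums in (A.11) gives
$$|A_t-A_s|^2\le(C^*)^2\,([V]_t-[V]_s)\,(Q_t-Q_s).$$
Thus $\sum|\Delta A|^2/\Delta Q\le(C^*)^2[V]_1$ for every partition, with $0/0=0$. By F. Riesz's criterion, $dA=a\,dQ$ with $\int|a|^2dQ<\infty$. On the Euclidean factor a forecast is a martingale, so forecasts satisfy condition 2.

Now let $Z$ be a local forecast. Outside an event of arbitrarily small probability, it agrees with a semimartingale of a larger filtration. Its elementary integrals with integrands bounded by one are therefore bounded in probability. By the Bichteler-Dellacherie theorem, $Z$ is a semimartingale. Its decomposition is unchanged in an extension. By uniqueness of the stopped decomposition, the pathwise requirements of condition 2 hold with probability at least $1-\varepsilon$, for every $\varepsilon$.

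**Sufficiency.** Fix $\varepsilon\in(0,1)$ and introduce the clock
$$S_t=t+\sum_{j=1}^r\int_0^t(1+|a^j|^2)\,dQ^j .$$
Choose $L$ so that the first time $\tau_0$ at which $S$ or $d(o,Z)$ reaches $L$ satisfies $\mathbb P(\tau_0\le1)<\varepsilon$. Steps 1 and 2 are carried out on each curved factor, with $\mathbb B$ its closed ball of radius $L$. Constants may depend on $L$, but not on the parameters $R$ and $J$ introduced below.

*Step 1: Finitely many scenarios.* By compactness, there are rays $\gamma_1,\dots,\gamma_m$ such that, at every point of $\mathbb B$, Proposition 3.2(3) holds using only these rays and the convex hull of the $\partial b_{\gamma_i}$ contains a fixed ball about $0$. Put
$$y_i=\gamma_i(R),\qquad u_0=\partial f_o,\qquad u_i=R^{-1}\partial(f_{y_i}-f_o).$$
Suppose that $p_i\ge0$ and $\sum_{i=1}^m p_i\le R$. The law giving mass $p_i/R$ to $y_i$ and the remaining mass to $o$ has barycenter $z$ exactly when
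$$u_0(z)+\sum_{i=1}^mp_iu_i(z)=0.\tag{A.12}$$
For all large $R$, the following two statements hold uniformly in $z\in\mathbb B$.

**(a)** For every $s\ge1$, (A.12) has a solution $q(z,s)\in[2s,C_0s]^m$, Borel in $z$.

Indeed, by Proposition 3.2(2), every vector $v$ equals $\sum\lambda_iu_i(z)$ with $0\le\lambda_i\le C|v|$. Take the non-negative coefficients of least norm for $v=-u_0-2s\sum_{i\geq 1} u_i$, and set $q_i=2s+\lambda_i$.

**(b)** For every positive-semidefinite matrix $c$ of trace one, the map
$$(\Theta_i)_{i=1}^m\in(\mathbb R^n)^m\longmapsto\Big(\sum_iu_i\Theta_i^\top,\ \sum_i(\partial u_i)\,c\,\Theta_i\Big)\in\mathbb R^{n\times n}\times\mathbb R^n$$
has a right inverse of norm at most $C$.

By compactness and Proposition 3.2(2), it suffices to prove surjectivity when $u_i=\partial b_{\gamma_i}$. If $(\Xi,w)$ annihilates the range, then $\Xi^\top\partial b_{\gamma_i}+c\,\partial^2b_{\gamma_i}w=0$ for all $i$. Pair this with a vector $e'$ such that $e=ce'\ne0$. The Christoffel terms are linear in $db_{\gamma_i}$, so $\nabla^2b_{\gamma_i}(e,w)=db_{\gamma_i}(c')$ for some $c'$ independent of $i$. Hence $w=0$, and then $\Xi=0$.

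*Step 2: Running and resetting the weights.* Write $dZ=dN+a\,dQ$ and $d\langle N\rangle=c\,dQ$, and set $p_0=1$. By Itô's formula, the dynamics $dp_i=\Theta_i\cdot dN$ preserve (A.12) at $z=Z_t$ if
$$\sum_{i\ge1}u_i\Theta_i^\top=-\sum_{i\ge0}p_i\,\partial u_i,\qquad\sum_{i\ge1}(\partial u_i)\,c\,\Theta_i=-\sum_{i\ge0}p_i\Big(\partial u_i\,a+\tfrac12\sum_{k,l}c_{kl}\,\partial_k\partial_lu_i\Big).$$
By (b), the solution of least norm is affine in $p$, with coefficients at most $C(1+|a|)$. This defines a linear stochastic differential equation with a unique solution up to $\tau_0$.

For an integer $J$, let $\rho_k$ be the time at which $S$ reaches $kL/J$, and put $s_k=C_0^{J-k}$. On the stage $[\rho_k,\rho_{k+1})$, run this equation from $q(Z_{\rho_k},s_k)$. Call the resulting process $p^\circ$. Stop all factors at the time $\tau_1$, which is the earliest of $\tau_0$, $1$, and the first time that some weight has moved by $s_k$ within some stage $k$.

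During stage $k$ the weights lie in $[s_k,2C_0s_k]$, so their quadratic variation is at most $Cs_k^2L/J$. The fourth-moment Burkholder-Davis-Gundy inequality bounds the probability of a move of size $s_k$ by $C(L/J)^2$. Summing over the stages, we can fix $J$ so that $\mathbb P(\tau_1<1)<2\varepsilon$.

For $1\le k<J$, let $\Delta_k=p^\circ_{\rho_k-}-p^\circ_{\rho_k}$ if $\rho_k<\tau_1$, and let $\Delta_k=0$ otherwise. Its entries are non-negative, because $s_{k-1}=C_0s_k$. Both weight vectors solve (A.12), so
$$\sum_i\Delta_{k,i}\,u_i(Z_{\rho_k})=0.\tag{A.13}$$
The process $p_t^\circ+\sum_{\rho_k\le t}\Delta_k$ is a bounded continuous martingale.

*Step 3: Compensating the resets.* Adjoin independent Bernoulli variables $\xi_1,\dots,\xi_{J-1}$ with mean $\delta=\varepsilon/J$, common to all factors, and reveal $\xi_k$ at time $\rho_k$. This defines an extension, on which $\sum_{\rho_k\le t}\Delta_k(\xi_k/\delta-1)$ is a martingale. Hence
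$$p_t=p_t^\circ+\sum_{\rho_k\le t}\Delta_k\,\xi_k/\delta$$
is a positive martingale, bounded independently of $R$. Fix $R$ large enough that $\sum_{i=1}^mp_i\le R$ on every factor.

Let $\tau=\tau_1\wedge\min\{\rho_k:\xi_k=1\}$, so that $\mathbb P(\tau<1)<3\varepsilon$. By (A.13), the weights $p_t$ solve (A.12) at $Z_t$ for all $t\le\tau$, including $t=\tau$.

Given all information at time $1$, let each curved component of $X$ equal $y_i$ with probability $p_{i,\tau}/R$, and $o$ otherwise. The conditional probabilities at time $t$ are $p_{i,t\wedge\tau}/R$. The intrinsic conditional expectation of this component is therefore the corresponding component of $Z_{t\wedge\tau}$.

On the Euclidean factor, $Z^0_{\cdot\wedge\tau}$ is a bounded martingale. Draw that component of $X$ from the vertices of a simplex containing its range, using the barycentric coordinates of $Z^0_\tau$ as probabilities. Then $X$ takes finitely many values and $Z_{\cdot\wedge\tau}$ is its forecast. ∎
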